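\documentclass[]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Int}{Int}

\title{\LARGE \bf
A Short Proof of a Corrected Barrier Certificate Theorem for Optimal Control with Temporal Logic Specifications
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we revisit a theorem of Cohen and Belta on optimal control from syntactically co-safe linear temporal logic formulas. It states that the automaton's distance to acceptance, plus a small multiple of the current value function, is a hybrid barrier certificate. We work with continuously differentiable value functions, outside the forbidden regions, and with transitions that move toward acceptance. In this setting a few lines prove the statement on every bounded set. Globally the statement is false as printed, and the same lines show that it holds exactly when the value functions are radially unbounded and their increments at jumps are bounded above. We also prove directly that the closed loop reaches acceptance and avoids the forbidden regions, provided that it has no finite escape times or that the value functions are radially unbounded. The proofs use no stability theory and no general theorem on hybrid systems.
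\end{abstract}

\section{Introduction}
A syntactically co-safe linear temporal logic (scLTL) formula describes a task that is completed in finite time, such as visiting some regions in order while staying out of others. Such a formula can be translated into a finite state automaton (FSA). \emph{Abstraction-based} synthesis then replaces the plant by a finite model and solves a game on its product with the FSA \cite{BYG}. The finite model, however, can be very large.

\emph{Certificate-based} methods keep the continuous dynamics. Prajna and Rantzer \cite{PR} gave Lyapunov-like conditions under which a system eventually reaches a set, and Bisoffi and Dimarogonas \cite{BD18} carried them over to the hybrid systems of \cite{GST}. For linear plants with compact regions of interest (ROI), the certificate in \cite{BD18} is the distance to acceptance (DTA) of the FSA \cite{DLB} plus a small multiple of a quadratic Lyapunov function. General LTL formulas are treated in \cite{BD20}.

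Cohen and Belta \cite{CB21} brought this construction to nonlinear plants by replacing the quadratic functions with the value functions of reach-avoid optimal control problems (see also the later work \cite{CSLB}, which we do not examine). Their main theorem \cite[Thm.~2]{CB21} asserts that the sum is again a barrier certificate. Its proof uses a stability and invariance proposition, for whose proof the reader is sent to \cite{CB20}, together with a class $\mathcal{K}$ comparison lemma, a well-posedness lemma from \cite{BD20}, and a case distinction at jumps. Satisfaction of the formula is then deduced from a general theorem of \cite{BD18}.

In this paper, we remove all of these ingredients. We keep the certificate of \cite{BD18,CB21}, the idea of giving the continuous part a small weight, and the use of the Hamilton-Jacobi-Bellman (HJB) equation along flows. The simplification is that the weight need not be found by following trajectories. If the running cost is at least $c$ outside the target, and a jump raises the value function by at most $M$, then the weight $1/(M+c)$ yields the same decrease for flows and for jumps. Likewise, reaching the target and avoiding the forbidden regions need no stability argument, since for bounded trajectories both follow from finiteness of the cost.

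The statement itself requires a correction. As a claim about the whole state space, \cite[Thm.~2]{CB21} has one-dimensional counterexamples. We therefore prove it under conditions that are necessary as well as sufficient, so that no true instance is lost. On bounded sets these conditions are automatic. This covers the reading suggested by the proof in \cite{CB21}, where the weight is chosen along a solution. The separate analysis of a learning scheme in \cite[Sec.~VI]{CB21} is not reproved here.

Sections \ref{sec:prelim} and \ref{sec:formulation} fix the setting. Section \ref{sec:barrier} proves the certificate theorem, and Section \ref{sec:eventual} proves that acceptance is reached. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\Int(A)$ for the interior of a set $A$ and $\|\cdot\|$ for the Euclidean norm. Gradients are row vectors. A function is \emph{radially unbounded} on a set if it tends to infinity along every sequence in that set with $\|x\|\to\infty$. On a bounded set this requirement is empty.

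\subsection{Automata and Distance to Acceptance}
An scLTL formula over a finite set of observations $O$ enters only through its deterministic FSA $(S,s_0,O,p,S_f)$ \cite{BYG}. Here $S$ is the finite state set, $s_0$ the initial state, $p$ the partial transition function, and $S_f$ the set of accepting states. As in \cite{BD18}, the formula is feasible and states that cannot reach $S_f$ have been deleted. Accepting states loop on every observation.

The DTA $V_d(s)$ is the least number of transitions leading from $s$ to $S_f$. For $s\notin S_f$, let $O_s^d$ be the set of $o$ for which $p(s,o)$ is defined and $V_d(p(s,o))<V_d(s)$. For $s\in S_f$, let $O_s^d=O$. These sets are nonempty, since the first letter of a shortest accepting path decreases $V_d$. One transition cannot lower $V_d$ by more than one, so
\begin{equation}\label{eq:drop}
    V_d(p(s,o))=V_d(s)-1,\quad s\notin S_f,\ o\in O_s^d.
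\end{equation}
A \emph{mode} is a pair $q=(s,o)$ with $o\in O_s^d$. Its \emph{successors} are the modes $q^+=(p(s,o),v)$ with $v\in O^d_{p(s,o)}$. This is the discrete policy of \cite{BD18,CB21}.

\subsection{Hybrid Dynamical Systems}
Our hybrid systems have states $(x,q)$, with $x\in\mathbb{R}^n$ and $q$ a mode. The state space $\mathcal{X}=\mathcal{C}\cup\mathcal{D}$ is the union of a flow set and a jump set. Solutions are understood as in \cite[Ch.~2]{GST} and take values in $\mathcal{X}$. Between jumps, $q$ is constant, $\dot{x}=F_q(x)$, and the state lies in $\mathcal{C}$ except possibly at the endpoints of the time interval. A jump starts in $\mathcal{D}$, keeps $x$, and replaces $q$ by any successor. A solution with no proper extension is \emph{maximal}.

\begin{definition}[Eventuality \cite{BD18}]
The system has the eventuality property with respect to $\mathcal{R}\subset\mathcal{X}$ if every maximal solution enters $\mathcal{R}$ after finite time and finitely many jumps.
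\end{definition}

\begin{definition}[Hybrid barrier certificate \cite{BD18}]\label{def:barrier}
A function $V_B:\mathcal{X}\to\mathbb{R}$, continuously differentiable in $x$, is a barrier certificate \emph{on} $\mathcal{Z}\subset\mathcal{X}$ with respect to $\mathcal{R}$ if, for some $\epsilon_b>0$,
\begin{enumerate}
    \item $V_B$ is bounded below on $\mathcal{Z}\setminus\mathcal{R}$;
    \item $V_B$ is radially unbounded on $\mathcal{Z}\setminus\mathcal{R}$;
    \item $\nabla_xV_B(x,q)F_q(x)<-\epsilon_b$ on $(\mathcal{Z}\cap\mathcal{C})\setminus\mathcal{R}$;
    \item $V_B(x,q^+)-V_B(x,q)<-\epsilon_b$ for every jump from $(\mathcal{Z}\cap\mathcal{D})\setminus\mathcal{R}$.
\end{enumerate}
\end{definition}

The case $\mathcal{Z}=\mathcal{X}$ gives the conditions of \cite[Def.~4]{CB21}. The closures written there can be omitted, because our sets $\mathcal{C}\setminus\mathcal{R}$ and $\mathcal{D}\setminus\mathcal{R}$ will be closed in $\mathcal{X}$.

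\section{Problem Formulation}\label{sec:formulation}
\subsection{Reach-Avoid Optimal Control}
The plant is $\dot{x}=f(x)+g(x)u$, with $u\in\mathbb{R}^m$ and with $f,g$ continuous on $\mathbb{R}^n$. Each observation labels a closed ROI $\mathcal{R}_o=\{x:h_o(x)\geq0\}$, where $h_o:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable. Each FSA state $s$ has a set $\bar{O}_s$ of negated observations, empty if $s\in S_f$, and an open safe set
\[
    \Omega_s\triangleq\{x:h_{o'}(x)<0\text{ for all }o'\in\bar{O}_s\}.
\]

\begin{assumption}\label{as:ROI}
The ROI are pairwise disjoint and have nonempty interiors. In each mode $(s,o)$, the observation $o$ is negated neither at $s$ nor at $p(s,o)$. Consequently $\mathcal{R}_o\subset\Omega_s\cap\Omega_{p(s,o)}$.
\end{assumption}

Each mode $q=(s,o)$ has a set point $x_q\in\Int(\mathcal{R}_o)$ and a constant feedforward input $u_q$, and we write $u=u_q+\mu$.\footnote{The rank condition \cite[Assumption 2]{CB21} serves to define a particular $u_q$. Our proofs work for any $u_q$, so we do not need it.} The running cost on $\Omega_s$ is
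\begin{equation}\label{eq:cost}
\begin{aligned}
    r_q(x,\mu)\triangleq{}&Q(x-x_q)+\mu^TR\mu\\
    &+\sum_{o'\in\bar{O}_s}\big(b_{o'}(x)-\ell_{o',q}(x)\big)^2.
\end{aligned}
\end{equation}
Here $Q$ is continuous, positive definite, and radially unbounded, and the matrix $R$ is symmetric positive definite. The barrier is $b_{o'}\triangleq-1/h_{o'}$, and $\ell_{o',q}$ is its first-order Taylor polynomial at $x_q$. The next assumption is the hypothesis of \cite[Thm.~2]{CB21}, with $V_q(x)$ standing for the value function $V^*(x-x_q)$ of mode $q$.

\begin{assumption}[\cite{CB21}]\label{as:HJB}
Each mode $q=(s,o)$ has a continuously differentiable function $V_q:\Omega_s\to\mathbb{R}_{\geq0}$, vanishing exactly at $x_q$, that solves the HJB equation
\begin{equation}\label{eq:HJB}
    \nabla V_q(x)F_q(x)=-r_q(x,\mu_q(x)),
\end{equation}
where $\mu_q\triangleq-\tfrac12R^{-1}g^T\nabla V_q^T$ and $F_q\triangleq f+g\,(u_q+\mu_q)$.
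\end{assumption}

\subsection{Hybrid Systems Formulation}
The closed loop is the hybrid system with the continuous vector fields $F_q$ and the sets
\begin{equation}\label{eq:H}
\begin{aligned}
    \mathcal{X}&\triangleq\{(x,q):q=(s,o)\text{ is a mode},\ x\in\Omega_s\},\\
    \mathcal{C}&\triangleq\{(x,q)\in\mathcal{X}:x\notin\Int(\mathcal{R}_o)\},\\
    \mathcal{D}&\triangleq\{(x,q)\in\mathcal{X}:x\in\mathcal{R}_o\}.
\end{aligned}
\end{equation}
As in \cite{BD18,CB21}, observations are generated by jumps. The formula is thus satisfied once the state enters $\mathcal{R}_f\triangleq\{(x,q)\in\mathcal{X}:s\in S_f\}$.

\begin{remark}\label{rem:domain}
We have made explicit three conventions without which the statement in \cite{CB21} is undefined or false. First, $x$ is confined to $\Omega_s$, because the cost is singular on its boundary (cf.\ \cite[footnote 6]{CB21}). If nothing is negated, then $\Omega_s=\mathbb{R}^n$. Second, the condition on negated observations in Assumption \ref{as:ROI} says only that the value functions are defined on both sides of a jump. Third, the initial observation obeys the same policy as all later ones, as in \cite[eq.~(16)]{BD18}. If a pair $q=(s,o)$ with $s\notin S_f$ and $V_d(p(s,o))\geq V_d(s)$ were allowed, the function \eqref{eq:VB} below could not decrease in the jump from $x_q$, where $V_q=0$.
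\end{remark}

\begin{problem}\label{prob:main}
Decide when there is a $\lambda>0$ for which
\begin{equation}\label{eq:VB}
    V_B(x,q)\triangleq V_d(s)+\lambda V_q(x)
\end{equation}
is a barrier certificate for \eqref{eq:H} with respect to $\mathcal{R}_f$, and establish the eventuality property.
\end{problem}

\section{Hybrid Barrier Certificate}\label{sec:barrier}
There are finitely many modes, so we can fix $\rho>0$ such that, in every mode, the open ball of radius $\rho$ about $x_q$ lies in $\mathcal{R}_o$. By the assumptions on $Q$, the minimum $c\triangleq\min_{\|e\|\geq\rho}Q(e)$ exists and is positive. Hence, for every $\mu$,
\begin{equation}\label{eq:c}
    r_q(x,\mu)\geq c,\quad x\in\Omega_s\setminus\Int(\mathcal{R}_o).
\end{equation}
The following theorem is the corrected form of \cite[Thm.~2]{CB21}.

\begin{theorem}\label{thm:barrier}
Let Assumptions \ref{as:ROI}-\ref{as:HJB} hold and let $\mathcal{Z}\subset\mathcal{X}$. Then \eqref{eq:VB} is a barrier certificate on $\mathcal{Z}$ with respect to $\mathcal{R}_f$, for some $\lambda>0$, if and only if
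\begin{enumerate}
    \item[(a)] $(x,q)\mapsto V_q(x)$ is radially unbounded on $\mathcal{Z}\setminus\mathcal{R}_f$, and
    \item[(b)] there is an $M\geq0$ such that $V_{q^+}(x)-V_q(x)\leq M$ for every jump from $(\mathcal{Z}\cap\mathcal{D})\setminus\mathcal{R}_f$.
\end{enumerate}
One may then take $\lambda=1/(M+c)$. Both conditions hold if $\mathcal{Z}$ is bounded, and (b) holds for $\mathcal{Z}=\mathcal{X}$ if the target $\mathcal{R}_o$ of every non-accepting mode is bounded.
\end{theorem}

\begin{proof}
Let $\lambda>0$. The function $V_B$ is nonnegative and continuously differentiable in $x$. Since $V_d$ is bounded, the second condition of Definition \ref{def:barrier} is equivalent to (a). By \eqref{eq:HJB} and \eqref{eq:c} on $\mathcal{C}$, and by \eqref{eq:drop} on $\mathcal{D}\setminus\mathcal{R}_f$,
\begin{align}
    \nabla_xV_B\,F_q&=-\lambda r_q\leq-\lambda c,\label{eq:flow}\\
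    V_B(x,q^+)-V_B(x,q)&=\lambda\big(V_{q^+}(x)-V_q(x)\big)-1.\label{eq:jump}
\end{align}
If (b) holds and $\lambda=1/(M+c)$, then \eqref{eq:jump} is at most $\lambda M-1=-\lambda c$ on $\mathcal{Z}$, so the last two conditions hold with $\epsilon_b=\lambda c/2$. Conversely, if \eqref{eq:jump} is negative on $\mathcal{Z}$, then (b) holds with $M=1/\lambda$.

Finally, each of the finitely many functions $V_{q^+}-V_q$ is continuous on the closed set $\mathcal{R}_o$, hence bounded on its bounded subsets. This gives (b) in the two stated cases, and (a) is empty for bounded $\mathcal{Z}$.
\end{proof}

\begin{remark}
In \cite{BD18} the Lyapunov functions are quadratic and the ROI are compact, so (a) and (b) hold on $\mathcal{X}$. The proof in \cite{CB21} takes (a) for granted and obtains a bound like (b) only along a solution. Examples \ref{ex:a} and \ref{ex:b} show that neither condition follows globally from its hypotheses.
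\end{remark}

\section{Eventuality and Avoidance}\label{sec:eventual}
We now turn to the second part of Problem \ref{prob:main}, for which no certificate is needed. The following proposition takes the place of the stability and invariance result \cite[Prop.~1]{CB21}. Its logarithmic estimate adapts the strong force argument of Gordon \cite{Gordon}, by which paths of finite action avoid an inverse-square singularity.

\begin{proposition}\label{prop:cost}
Let Assumption \ref{as:ROI} hold, let $q=(s,o)$ be a mode, and let $I$ be an interval. Let $x:I\to\Omega_s$ be a locally absolutely continuous solution of $\dot{x}=f(x)+g(x)(u_q+\mu)$ for a measurable input $\mu$. Suppose that $x(t)\notin\Int(\mathcal{R}_o)$ for almost all $t$ and that $J\triangleq\int_Ir_q(x,\mu)\,dt<\infty$. Then $I$ has length at most $J/c$. If $x$ is also bounded, then it stays in a compact subset of $\Omega_s$.
\end{proposition}

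\begin{proof}
The first claim follows by integrating \eqref{eq:c}. For the second, fix $o'\in\bar{O}_s$ and write $h,b,\ell,r$ for $h_{o'},b_{o'},\ell_{o',q},r_q$ along the trajectory. Since $x$ is bounded, so are $f$, $g$, $\nabla h_{o'}$, and $\ell$ along it. By \eqref{eq:cost}, both $\mu^TR\mu$ and $(b-\ell)^2$ are at most $r$. Hence there is a constant $K$ such that $|\dot{h}|$ and $b$ are at most $K(1+\sqrt{r})$ almost everywhere. As $b=-1/h>0$,
\[
    \Big|\frac{d}{dt}\log b\Big|=b\,|\dot{h}|\leq2K^2(1+r).
\]
The right side is integrable over $I$. Thus $b$ is bounded, that is, $h\leq-\delta$ for some $\delta>0$. This holds for each $o'\in\bar{O}_s$, so the closure of $x(I)$ is a compact subset of $\Omega_s$.
\end{proof}

Applying the proposition once per transition gives the desired conclusion.

\begin{theorem}\label{thm:eventual}
Let Assumptions \ref{as:ROI}-\ref{as:HJB} hold. Suppose that in each non-accepting mode $q=(s,o)$ either
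\begin{enumerate}
    \item[(i)] no solution of $\dot{x}=F_q(x)$ in $\Omega_s$ becomes unbounded in finite forward time, or
    \item[(ii)] $V_q$ is radially unbounded on $\Omega_s$.
\end{enumerate}
Then every maximal solution of \eqref{eq:H} reaches $\mathcal{R}_f$ in finite time, after a number of jumps equal to the DTA of its initial FSA state. Until then it stays in a compact subset of $\mathcal{X}$, on which \eqref{eq:VB} is a barrier certificate for some $\lambda>0$.
\end{theorem}

\begin{proof}
Suppose a maximal solution starts in, or jumps into, a non-accepting mode $q=(s,o)$ at time $t_0$. Let $I$ be the time interval it spends there. Integrating \eqref{eq:HJB} gives
\[
    V_q(x(t))+\int_{t_0}^tr_q\,d\tau=V_q(x(t_0)),\quad t\in I.
\]
Both terms on the left are nonnegative, so both are bounded. By Proposition \ref{prop:cost}, $T\triangleq\sup I$ is finite. By (i) or (ii), $x$ is bounded on $I$, so it stays in a compact subset of $\Omega_s$. The field $F_q$ is bounded there, so $x(t)$ has a limit $\bar{x}\in\Omega_s$ as $t\to T$.

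If the solution never jumped out of $q$, we could extend it. If $T\notin I$, we add the endpoint. If $T\in I$ and $\bar{x}\in\mathcal{R}_o$, we add a jump. Otherwise $\bar{x}$ lies in the open set $\Omega_s\setminus\mathcal{R}_o$, and the flow continues by Peano's theorem (a continuous vector field on an open set has a local solution through each point). Each case contradicts maximality.

Hence the solution jumps at time $T$, and by \eqref{eq:drop} the DTA falls by one. Repeating the argument brings the DTA to zero. Up to that point the solution consists of finitely many continuous arcs over compact intervals, so its range is a compact subset of $\mathcal{X}$, to which Theorem \ref{thm:barrier} applies.
\end{proof}

In particular, no solution ends before acceptance by running into a negated ROI. Theorem \ref{thm:eventual} allows unbounded ROI and does not use (b). Both of its alternatives are already present in \cite{CB21}. There $\mu_q$ is taken to be an optimal policy over an infinite horizon, which presupposes (i), and the proof asserts (ii). Example \ref{ex:escape} shows that they cannot both be dropped.

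\begin{remark}\label{rem:approx}
Exact optimality is not essential. Completing the square in \eqref{eq:HJB} gives, for every $\mu$,
\[
    \nabla V_q\,\big(f+g(u_q+\mu)\big)+r_q(x,\mu)=(\mu-\mu_q)^TR(\mu-\mu_q).
\]
Suppose a continuous feedback keeps the right side at most $c/2$ on $\mathcal{C}\setminus\mathcal{R}_f$. Then $\dot{V}_q\leq-r_q/2$ there, by \eqref{eq:c}. Both theorems hold for the resulting closed loop, with this inequality used in place of \eqref{eq:HJB} and with $\epsilon_b=\lambda c/4$.
\end{remark}

\section{Examples}\label{sec:examples}
In all three examples $g$ and $R$ are identity matrices, $Q(e)=\|e\|^2$, and nothing is negated. The drift is smooth and vanishes at the origin and at the set points, so the feedforward input of \cite{CB21} is $u_q=0$. Assumptions 1 and 2 of \cite{CB21} hold, and \eqref{eq:HJB} becomes
\begin{equation}\label{eq:HJBex}
    \nabla V_q\,f-\tfrac14\|\nabla V_q\|^2+\|x-x_q\|^2=0.
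\end{equation}
We use the familiar converse device of choosing $V_q$ first and $f$ afterwards.

\begin{example}[Condition (a) can fail]\label{ex:a}
Let $n=1$, take the formula $\Diamond o$ (``eventually $o$'') with $\mathcal{R}_o=[-1,1]$, and let $x_q=0$. Put
\[
    a(x)=1+x^4,\quad w(x)=\arctan(x^2),\quad f_1(x)=\frac{x}{2}\Big(\frac1a-a\Big).
\]
Then $w'=2x/a$ and $w'f_1=x^2/a^2-x^2$, so $V_q=w$ solves \eqref{eq:HJBex} for $f=f_1$.

Moreover, $w$ is the true optimal value function. Along any trajectory, $\dot{w}+x^2+\mu^2=(\mu+w'/2)^2\geq0$. A finite total cost forces $x\to0$ along some sequence of times tending to infinity, so the cost is at least $w(x(0))$. The feedback $\mu=-w'/2$ gives $\dot{x}=-x(a+1/a)/2$, which drives $x$ to $0$ and attains this bound.

Since $w<\pi/2$, the function $V_B$ is bounded for every $\lambda$. It is therefore not a barrier certificate on $\mathcal{X}$.
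\end{example}

\begin{example}[Condition (b) can fail]\label{ex:b}
Let $n=1$ and $f=0$, and take the formula $\Diamond(o_1\wedge\Diamond o_2)$. Let $\mathcal{R}_{o_1}=[1,\infty)$ and $\mathcal{R}_{o_2}=(-\infty,-1]$, with set points $2$ and $-2$. The optimal value functions are $(x-2)^2$ and $(x+2)^2$, so (a) holds. The first jump, taken at $x\geq1$, changes $V_B$ by $8\lambda x-1$. This is positive for large $x$, so no $\lambda>0$ works on $\mathcal{X}$.
\end{example}

In both examples Theorem \ref{thm:eventual} still applies. The last example is a variant of the classical observation that trajectories may escape along unbounded level sets of a Lyapunov function (see \cite[Ch.~4]{Khalil}).

\begin{example}[The HJB equation alone permits escape]\label{ex:escape}
Let $n=2$, take $\Diamond o$ with $\mathcal{R}_o$ the closed unit disk, and let $x_q=0$. With $a,w,f_1$ as in Example \ref{ex:a}, the pair
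\[
    V_q=w(x_1)+x_2^2,\qquad
    f=\begin{bmatrix}f_1(x_1)+2x_1^6x_2\\-x_1^6w'(x_1)\end{bmatrix}
\]
satisfies \eqref{eq:HJBex}. The closed loop is
\[
    \dot{x}_1=2x_1^6x_2-\tfrac12x_1(a+1/a),\qquad\dot{x}_2=-x_2-x_1^6w'.
\]
In the strip $x_1\geq2$, $1\leq x_2\leq2$ we have $x_1a\leq x_1^6$, and hence $\dot{x}_1\geq x_1^6$. It follows that $0<-dx_2/dx_1\leq2x_1^{-6}+2x_1^{-3}$ there. This bound has integral less than $1$ over $[2,\infty)$. The solution from $(2,2)$ therefore stays in the strip and escapes to infinity in finite time, without meeting $\mathcal{R}_o$.
\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}
On the state space \eqref{eq:H}, and given continuously differentiable solutions of the HJB equations, the certificate theorem of Cohen and Belta reduces to the two relations \eqref{eq:flow} and \eqref{eq:jump}. They prove it on every bounded set and identify exactly when it holds globally. In the absence of finite escape times, satisfaction of the formula follows from finiteness of the cost.

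We have retained the differentiability hypothesis of \cite{CB21}, which is known to be restrictive in the presence of state constraints (see the discussion in \cite{CB23}). Proposition \ref{prop:cost} does not involve a value function, so it may be of use for nonsmooth problems. We have also left open whether the learning laws of \cite{CB21} attain the accuracy required in Remark \ref{rem:approx}.

\end{document}
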